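# An exact semilocal convergence criterion for the Damped Secant method with modified right-hand side vector

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semilocal convergence of the Damped Secant method with modified right-hand side vector in a Banach space, under center-type majorant conditions. We give a scalar convergence criterion which contains that of Argyros, Cordero, Magreñán and Torregrosa, once a missing restriction on the starting points is added to theirs. When the majorants satisfy mild compatibility conditions, the criterion is also necessary for convergence on the whole class of problems, and a single problem attains all our error bounds at every step. In the center-Lipschitz case, with the fixed operator equal to $F'(x_0)$ and coinciding starting points, the criterion becomes $h<h^*(\beta)$, where $h$ is the Kantorovich parameter and $\beta>0$ is the scaled bound on the damping. We determine $h^*$ in closed form within a factor $9/8$ and show that $h^*(\beta)=\frac12-2\beta^2+O(\beta^3)$ as $\beta\to0$. The earlier criterion requires $h\le 1/(4+4\beta)$ in this case.

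**Keywords:** Damped Secant method, Banach space, semilocal convergence, majorizing sequence, optimal error bounds

**AMS 2020:** 65J15, 65H10, 47J25

## 1 Introduction

This paper deals with the approximation of a solution $x^*$ of the equation

$$F(x)=0,\tag{1.1}$$

where $F$ maps a subset $D$ of a real Banach space $\mathbb X$ into $\mathbb X$.

Newton's method and the secant method solve a linear system with a new operator at every step. A cheaper option is to keep one invertible operator $A\in\mathcal L(\mathbb X)$ and to correct the right-hand side. This leads to the Damped Secant method

$$x_{n+1}=x_n-A^{-1}\big(I-\alpha_n([x_{n-1},x_n;F]-A)\big)F(x_n),\qquad n=0,1,2,\dots\tag{1.2}$$

Here $x_{-1},x_0\in D$ are given and the $\alpha_n$ are real numbers. The operator $[x,y;F]\in\mathcal L(\mathbb X)$ is a divided difference, that is, $[x,y;F](x-y)=F(x)-F(y)$. Since (1.2) applies this operator to $F(x_n)$, the values of $F$ must lie in $\mathbb X$.

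For $\alpha_n=0$ one obtains the chord method, whose semilocal theory is classical [6, 9, 10, 15]. With $F'(x_n)$ in place of the divided difference one obtains the method of Krejić and Lužanin [11] (see also [2, 8]).

Method (1.2) was analyzed by Argyros, Cordero, Magreñán and Torregrosa [1]. They assume that $D$ is open and convex, $F'$ is $L$-Lipschitz, $|\alpha_n|\le\alpha$, $\|x_{-1}-x_0\|\le c$, $\|F(x_0)\|=\eta$, and

$$\begin{gathered}\|A^{-1}\|\le a,\qquad \|F'(x_0)-A\|\le a_0,\qquad \|A^{-1}(F'(x_0)-A)\|\le a_1,\\ \|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|,\qquad \|[x,y;F]-F'(x_0)\|\le L_1(\|x-x_0\|+\|y-x_0\|).\end{gathered}\tag{1.3}$$

Their main result [1, Theorem 2.1] asserts convergence in the closed ball of center $x_0$ and radius $r_q=q\eta/(1-q)$, if this ball lies in $D$ and $q\in(0,1)$ satisfies

$$a+\alpha(a_1+2aL_1r_q)\le q,\qquad \tfrac L2q^2\eta+(a_0+L_0r_q)q+\alpha(a_0+2L_1r_q)\le q.\tag{1.4}$$

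These inequalities force $a<1$, and for $\alpha=0$ they do not recover the Kantorovich condition. The general theories of Newton-like and inexact Newton methods [5, 7, 14] give sufficient conditions for broad families of iterations. We know of no earlier result that determines the convergence region of (1.2).

We determine this region in terms of the initial data. The results are the following.

- Theorem 2.2 gives a convergence criterion and error bounds under general center-type conditions. It needs neither differentiability nor $a<1$. It contains the criterion of [1] when $c\le2r_q$, and without some restriction on $c$ the statement in [1] fails.
- Theorem 3.2 shows that, for compatible data and any given sequence $\{\alpha_n\}$, the criterion is necessary and the bounds are attained. Hence no theorem that uses only these data can do better.
- Section 4 treats $A=F'(x_0)$, $L_1=L_0/2$ and $x_{-1}=x_0$. With $h=a^2L_0\eta$ and $\beta=\alpha/a>0$, the exact criterion is $h<h^*(\beta)$, and the condition
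$$h<\frac{2}{3+\beta+\sqrt{1+6\beta+\beta^2}}$$
is sufficient and optimal within a factor $9/8$. Its range is at least twice the range allowed by (1.4). The same threshold governs smooth finite-dimensional problems with the usual integral divided difference (Theorem 4.2). We also find how fast $\alpha_n$ must decay for the full Kantorovich range $h\le1/2$ to be retained.

The usual majorant argument bounds $\|x_n-x_0\|$ by the sum of the step lengths. This is wasteful for (1.2), because each step partly cancels the preceding correction. We compare $x_n$ with the undamped iterate $z_n$ instead, and we estimate the next residual along the path $x_n\to z_n\to x_{n+1}$. Comparing a perturbed iteration with the exact one is an old idea [12, 13]. The new points are this residual estimate and the proof that it loses nothing. Tight recursive bounds in normed spaces are known for other fixed-point schemes; see, for example, [3].

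The closed ball of center $x$ and radius $r$ is written $\overline U(x,r)$.

Section 2 contains the semilocal analysis and Section 3 its optimality. Section 4 is devoted to the case $A=F'(x_0)$. Numerical examples are given in Section 5.

## 2 Semilocal convergence

In this section $j$ takes the values $0$ and $1$, and $A^{-j}$ means $I$ when $j=0$. Let $c,\eta_j,\gamma_n\ge0$ be numbers. Let $v_j(t)$ and $w_j(s,t)$ be nonnegative functions of $s,t\ge0$ that are nondecreasing in each variable. We work with the following conditions.

$(A_0)$ $A,A^{-1}\in\mathcal L(\mathbb X)$, $\ \|x_{-1}-x_0\|\le c$, $\ \|A^{-j}F(x_0)\|\le\eta_j$, and $|\alpha_n|\le\gamma_n$ for all $n$.

$(A_1)$ For all $t\ge0$ and $x,y\in D\cap\overline U(x_0,t)$,
$$\|A^{-j}(F(x)-F(y)-A(x-y))\|\le v_j(t)\|x-y\|.$$

$(A_2)$ For all $x,y\in D$,
$$\|A^{-j}([x,y;F]-A)\|\le w_j(\|x-x_0\|,\|y-x_0\|).$$

Put $\varphi_j(t)=\eta_j+\int_0^tv_j(s)\,ds$. Starting from $u_0=t_0=0$, $t_{-1}=c$ and $\rho_0=\eta_0$, define

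$$\begin{aligned}m_{j,n}&=\gamma_nw_j(t_{n-1},t_n),\\ u_{n+1}&=\varphi_1(u_n),\\ t_{n+1}&=\varphi_1(t_n)+m_{1,n}\rho_n,\\ \rho_{n+1}&=m_{0,n}\rho_n+\varphi_0(t_n)+\varphi_0(t_{n+1})-2\varphi_0(u_n).\end{aligned}\tag{2.1}$$

By induction, $u_n\le u_{n+1}$, $u_n\le t_n$ and $\rho_n\ge0$. We write $\Delta_n=u_{n+1}-u_n$ and $d_n=t_n-u_n$. The remaining conditions are these.

$(A_3)$ The sequences $\{u_n\}$ and $\{t_n\}$ have the same finite limit $\tau$.

$(A_4)$ $\overline U(x_0,r)\subseteq D$, where $r=\sup_{n\ge0}t_n$.

The assumptions of [1] imply $(A_0)$–$(A_2)$ with $\gamma_n=\alpha$ and the *Lipschitz data*

$$\begin{aligned}\eta_0&=\eta,& v_0(t)&=a_0+L_0t,& w_0(s,t)&=a_0+L_1(s+t),\\ \eta_1&=a\eta,& v_1(t)&=a_1+aL_0t,& w_1(s,t)&=a_1+aL_1(s+t).\end{aligned}\tag{2.2}$$

We always take $a_1\le aa_0$ in (2.2), since $aa_0$ is an admissible value of $a_1$.

Set $H(x)=Ax-F(x)$ and $E_n=[x_{n-1},x_n;F]-A$. Then (1.2) gives

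$$Ax_{n+1}=H(x_n)+\alpha_nE_nF(x_n),\qquad F(x_{n+1})=\alpha_nE_nF(x_n)+H(x_n)-H(x_{n+1}).\tag{2.3}$$

The following lemma is standard [9, 15].

**Lemma 2.1** *Assume $(A_1)$. Let $0\le s\le t$, $\overline U(x_0,t)\subseteq D$, $\|y-x_0\|\le s$ and $\|x-y\|\le t-s$. Then*
$$\|A^{-j}(H(x)-H(y))\|\le\varphi_j(t)-\varphi_j(s).$$

**Proof.** Cut the segment from $y$ to $x$ into $M$ equal parts. The $i$-th part lies in $\overline U(x_0,s+i(t-s)/M)$. By $(A_1)$, the left-hand side is at most $\frac{t-s}M\sum_{i=1}^Mv_j(s+i(t-s)/M)$. Let $M\to\infty$. ∎

We can now state the main result.

**Theorem 2.2** *Assume $(A_0)$–$(A_4)$. Then method (1.2) is well defined, the iterates $x_n$, $n\ge0$, lie in $\overline U(x_0,r)$, and they converge to a solution $x^*\in\overline U(x_0,\tau)$ of (1.1). For all $n\ge0$,*

$$\|x_n-x_0\|\le t_n,\qquad \|F(x_n)\|\le\rho_n,\qquad \|x_{n+1}-x_n\|\le t_n+t_{n+1}-2u_n,\tag{2.4}$$

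*and*

$$\|x_n-x^*\|\le t_n+\tau-2u_n.\tag{2.5}$$

*If $D=\mathbb X$, the estimates (2.4) hold under $(A_0)$–$(A_2)$ alone.*

**Proof.** Let $z_0=x_0$ and $z_{n+1}=A^{-1}H(z_n)$. We have $\|z_1-z_0\|\le\eta_1=\Delta_0$. Lemma 2.1 and induction give

$$\|z_n-x_0\|\le u_n,\qquad \|z_{n+1}-z_n\|\le\Delta_n.\tag{2.6}$$

We prove by induction that

$$\|x_n-z_n\|\le d_n,\qquad \|F(x_n)\|\le\rho_n.\tag{2.7}$$

This is clear for $n=0$. Suppose that it holds up to the index $n$. Then $\|x_k-x_0\|\le t_k$ for $-1\le k\le n$. Hence $x_{n+1}$ is defined and, by $(A_2)$,
$$\|\alpha_nA^{-j}E_nF(x_n)\|\le m_{j,n}\rho_n .$$
The first identity in (2.3) and Lemma 2.1 yield
$$\|x_{n+1}-z_{n+1}\|\le\varphi_1(t_n)-\varphi_1(u_n)+m_{1,n}\rho_n=d_{n+1}.$$
In particular $x_{n+1}\in D$ and $\|x_{n+1}-z_n\|\le t_{n+1}-u_n$. We now use the second identity in (2.3), and apply Lemma 2.1 twice with $y=z_n$ and $s=u_n$:

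$$\begin{aligned}\|F(x_{n+1})\|&\le m_{0,n}\rho_n+\|H(x_n)-H(z_n)\|+\|H(x_{n+1})-H(z_n)\|\\ &\le m_{0,n}\rho_n+\big(\varphi_0(t_n)-\varphi_0(u_n)\big)+\big(\varphi_0(t_{n+1})-\varphi_0(u_n)\big)=\rho_{n+1}.\end{aligned}$$

This proves (2.7). Since $\|x_{n+1}-x_n\|\le d_n+\Delta_n+d_{n+1}$, all of (2.4) follows. So far $(A_3)$ has not been used.

By $(A_3)$ and (2.6), $z_n$ converges to some $x^*\in\overline U(x_0,\tau)$, and $\|z_n-x^*\|\le\tau-u_n$. The map $H$ is continuous on this ball by $(A_1)$. Thus $Ax^*=H(x^*)$, that is, $F(x^*)=0$. Finally, (2.7) gives (2.5), whose right-hand side tends to zero. ∎

The proof does not use the secant equation. So the theorem also holds for the method of [11], with $w_j(s,t)=v_j(t)$, whenever $\|A^{-j}(F'(x)-A)\|\le v_j(\|x-x_0\|)$ on a convex $D$.

Uniqueness follows as for the chord method [10, 15].

**Proposition 2.3** *Assume $(A_0)$–$(A_4)$. Let $R\ge\tau$ satisfy $\overline U(x_0,R)\subseteq D$ and $\varphi_1(t)<t$ for $\tau<t\le R$. Then (1.1) has no solution in $\overline U(x_0,R)$ other than $x^*$.*

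**Proof.** The sequence $s_0=R$, $s_{n+1}=\varphi_1(s_n)$ decreases to $\tau$. If $y^*$ is a solution in the ball, Lemma 2.1 gives $\|y^*-z_n\|\le s_n-u_n$ by induction. Hence $y^*=x^*$. ∎

For the next two results we record a consequence of (2.1). The numbers $\rho_n'=t_n+\varphi_1(t_n)-2u_n$ satisfy $\rho'_0=\eta_1$ and
$$\rho'_{n+1}=m_{1,n}\rho_n+\varphi_1(t_n)+\varphi_1(t_{n+1})-2\varphi_1(u_n).$$
Therefore, if $\eta_1\le a\eta_0$, $v_1\le av_0$ and $w_1\le aw_0$, then

$$t_n+\varphi_1(t_n)-2u_n\le a\rho_n.\tag{2.8}$$

If these three inequalities are equalities, we call the data *proportional*. In that case (2.8) is an equality, and (2.1) reduces to

$$d_{n+1}=\delta_n+m_{0,n}(d_n+\Delta_n+\delta_n),\qquad \delta_n=\varphi_1(t_n)-\varphi_1(u_n).\tag{2.9}$$

The data (2.2) with $a_1=aa_0$ are proportional.

**Corollary 2.4** *Take the data (2.2) and $\gamma_n=\alpha$. Suppose that $c\le2r_q$ and that (1.4) holds with the term $\frac L2q^2\eta$ deleted. Then $(A_3)$ holds and, for $n\ge0$,*
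$$t_n\le r_q,\qquad\rho_n\le q^n\eta,\qquad t_n+t_{n+1}-2u_n\le q^{n+1}\eta .$$

**Proof.** Put $\sigma_n=t_n+t_{n+1}-2u_n$. Suppose that $\rho_n\le q^n\eta$, $t_{n-1}+t_n\le2r_q$ and $t_n\le(q+\dots+q^n)\eta$. This is true for $n=0$. By (2.8) and (1.4),
$$\sigma_n\le(a+m_{1,n})\rho_n\le q\rho_n .$$
Hence $t_{n+1}\le t_n+\sigma_n\le(q+\dots+q^{n+1})\eta\le r_q$, and
$$\rho_{n+1}\le m_{0,n}\rho_n+v_0(r_q)\sigma_n\le q\rho_n .$$
This closes the induction. The sequence $\sigma_n=d_n+\Delta_n+d_{n+1}$ is summable, so $(A_3)$ holds. ∎

**Remark 2.5** The corollary covers the criteria of both Theorems 2.1 and 2.2 of [1], which differ only in the deleted term. The restriction $c\le2r_q$ is not stated there, but some restriction is needed. Let $F(x)=x^2+10x+0.1$ on $\mathbb R$, with $x_0=0$, $A=10$ and $\alpha_n=0.01$. Then (1.4) holds with $q=1/2$ and $r_q=0.1$, whereas $x_{-1}=10^4$ gives $x_1=0.99$.

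Condition $(A_3)$ can be verified in finitely many steps, as follows.

**Proposition 2.6** *Let the data be proportional, let $\gamma_n\le\alpha$ for all $n$, and suppose that $\tau=\lim u_n$ is finite.*

*(a) Let $N\ge0$ and $R>0$, and put $k=v_1(R)$, $m=\alpha w_0(R,R)$. Suppose that*

$$t_{N-1}\le R,\qquad \tau+d_N+m(\tau-u_N)\le R,\qquad (1+k)(1+m)\le2.\tag{2.10}$$

*Then $t_n\le R$ for $n\ge N$. If the last inequality is strict, $(A_3)$ holds.*

*(b) Conversely, take the data (2.2) with $a_1=aa_0$ and $\eta,L_0,L_1>0$, and let $\gamma_n=\alpha>0$. If $(A_3)$ holds, then*

$$(1+v_1(\tau))(1+\alpha w_0(\tau,\tau))<2,\tag{2.11}$$

*and (2.10) holds with strict inequalities for some $N$ and $R$.*

**Proof.** (a) Put $Q=(1+k)(1+m)-1\le1$. Whenever $t_{n-1},t_n\le R$, we have $\delta_n\le kd_n$, so (2.9) gives
$$d_{n+1}\le Qd_n+m\Delta_n .$$
By induction, $d_n\le d_N+m(u_n-u_N)$ and $t_n\le R$ for all $n\ge N$. If $Q<1$, then $\Delta_n\to0$ implies $d_n\to0$.

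(b) All $\Delta_n$ are positive, so $d_n>0$ for $n\ge2$. By (2.9), $d_{n+1}\ge Q_nd_n$ for $n\ge2$, where
$$Q_n=(1+v_1(u_n))(1+\alpha w_0(u_{n-1},u_n))-1>0 .$$
Let $Q_\infty=\lim Q_n$. If $Q_\infty>1$, then $d_n$ is eventually increasing. If $Q_\infty=1$, then $v_1(\tau)<1$, so $\tau-u_n$ and $1-Q_n$ decay geometrically and $\prod Q_n>0$. Both cases contradict $d_n\to0$. This proves (2.11). Now take $R$ slightly larger than $\tau$, and then $N$ large. ∎

## 3 Optimality

In this section we construct a problem on which the iterates follow (2.1) exactly. Put $\bar v_j(s,t)=\int_0^1v_j((1-\theta)s+\theta t)\,d\theta$. We call the data *compatible* if the following conditions hold.

$(B_0)$ $\eta_1>0$, and $v_1(t)>0$ for $t>0$.

$(B_1)$ $w_j\ge\bar v_j$ for $j=0,1$.

$(B_2)$ There are $0<\varepsilon\le a$ such that
$$\varepsilon\eta_0\le\eta_1\le a\eta_0,\qquad\varepsilon v_0\le v_1\le av_0,\qquad\varepsilon w_0\le w_1\le aw_0 .$$

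The data (2.2) are compatible when $\eta>0$, $0<L_0\le2L_1$, and either $0<a_1\le aa_0$ or $a_0=a_1=0$. This excludes only degenerate or redundant constants. Indeed, the last inequality in (1.3) implies the preceding one with $L_0=2L_1$, and $a_1=0$ means $A=F'(x_0)$.

Let $e_0,e_1,\dots$ be the unit vectors of $\ell^1$. For $\xi\in\ell^1$ let $S_k(\xi)$ be the sum of the moduli of its coordinates $0,\dots,k$, with $S_{-1}=0$. Define

$$\Phi_j(\xi)=\eta_je_0+\sum_{k\ge0}\big[\varphi_j(S_k(\xi))-\varphi_j(S_{k-1}(\xi))\big]e_{k+1}.$$

The coordinates of $\Phi_j(\xi)$ are nonnegative, and

$$S_k(\Phi_j(\xi))=\varphi_j(S_{k-1}(\xi))\quad(k\ge0),\qquad \|\Phi_j(\xi)\|=\varphi_j(\|\xi\|).\tag{3.1}$$

The proof of the next lemma uses the order argument of Crandall and Tartar [4].

**Lemma 3.1** *For all $\xi,\xi'\in\ell^1$,*
$$\|\Phi_j(\xi)-\Phi_j(\xi')\|\le\bar v_j(\|\xi\|,\|\xi'\|)\,\|\xi-\xi'\|.$$

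**Proof.** Replacing the coordinates by their moduli, we may assume $\xi,\xi'\ge0$. Let $s=\|\xi\|\le t=\|\xi'\|$. Since $v_j$ is nondecreasing, $\Phi_j$ preserves order on the nonnegative cone. Let $\xi''$ be the coordinatewise minimum of $\xi$ and $\xi'$, and put $\mu=\|\xi''\|$. Then $\|\xi-\xi'\|=s+t-2\mu$. Passing through $\Phi_j(\xi'')$ and using (3.1), we get

$$\|\Phi_j(\xi)-\Phi_j(\xi')\|\le\varphi_j(s)+\varphi_j(t)-2\varphi_j(\mu)\le2v_j(s)(s-\mu)+\bar v_j(s,t)(t-s).$$

It remains to note that $v_j(s)\le\bar v_j(s,t)$. ∎

**Theorem 3.2** *Let the data be compatible, let $\{\alpha_n\}$ be any real sequence, and put $\gamma_n=|\alpha_n|$. There are a Banach space $\mathbb X$, a map $F:\mathbb X\to\mathbb X$, a divided difference, an operator $A$ with $\|A^{-1}\|=a$, and points $x_{-1},x_0$ that satisfy $(A_0)$–$(A_2)$ and have the following properties.*

*(a) The three estimates (2.4) are equalities for every $n\ge0$.*

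*(b) The sequence $\{x_n\}$ converges if and only if $(A_3)$ holds. In that case (2.5) is an equality for every $n\ge0$.*

*For the data (2.2), $F$ can be chosen to be a quadratic polynomial whose derivative is $L_0$-Lipschitz on $\mathbb X$.*

**Proof.** *The equation.* Let $Z=\ell^1\times\ell^1$ with the maximum norm, and write its elements as $p=(p^1,p^0)$. Let $\mathbb X=Z\times Z$ with the sum norm. Put $\Lambda p=(ap^1,\varepsilon p^0)$ and

$$A(p,f)=(f/a,\ \Lambda^{-1}p),\qquad H(p,f)=\big(0,\ (\Phi_1(p^1)/a,\ \Phi_0(p^1))\big),\qquad F=A-H .$$

Then $A^{-1}(p,f)=(\Lambda f,ap)$, so $\|A^{-1}\|=a$. Take $x_0=0$ and any $x_{-1}$ of norm $c$.

We shall use the following immediate fact. If $\zeta_j\in\ell^1$, $\|\zeta_j\|\le b_j$ for $j=0,1$, and $\varepsilon b_0\le b_1\le ab_0$, then

$$\big\|A^{-j}\big(0,(\zeta_1/a,\zeta_0)\big)\big\|\le b_j,\qquad j=0,1.\tag{3.2}$$

Together with $(B_2)$ and Lemma 3.1, this gives $(A_0)$ and $(A_1)$.

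*The orbit.* Let $P_{1,0}=P_{0,0}=0$, and for $n\ge0$ put

$$\xi_n=P_{1,n},\qquad P_{j,n+1}=\Phi_j(\xi_n)+m_{j,n}\rho_ne_n,\qquad x_n=\big((P_{1,n},\varepsilon P_{0,n}),0\big).\tag{3.3}$$

We claim that $S_k(\xi_n)=u_{k+1}$ for $-1\le k\le n-2$, and $S_k(\xi_n)=t_n$ for $k\ge n-1$. This is true for $n=0$. If it holds for $n$, then (3.1) gives

$$S_k(P_{j,n+1})=\begin{cases}\varphi_j(u_k),&0\le k\le n-1,\\ \varphi_j(t_n)+m_{j,n}\rho_n,&k\ge n.\end{cases}$$

For $j=1$ this is the claim for $n+1$.

All these vectors are nonnegative, so their partial sums determine them. We obtain

$$\xi_n=\sum_{k<n}\Delta_ke_k+d_ne_{n-1}\qquad(n\ge1)\tag{3.4}$$

and, using (3.1) once more,

$$P_{j,n+1}-\Phi_j(\xi_{n+1})=\big[m_{j,n}\rho_n+\varphi_j(t_n)-\varphi_j(u_n)\big]e_n-\big[\varphi_j(t_{n+1})-\varphi_j(u_n)\big]e_{n+1}.\tag{3.5}$$

For $j=0$ the vector (3.5) has norm $\rho_{n+1}$. Also $\|\Phi_0(0)\|=\rho_0$. Consequently, for $n\ge0$,

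$$\begin{gathered}F(x_n)=(0,f_n)\ \text{ with }\ \|f_n\|\ge\rho_n,\\ \|x_n\|\ge t_n,\qquad\|x_{n+1}-x_n\|\ge d_n+\Delta_n+d_{n+1}.\end{gathered}\tag{3.6}$$

By $(B_0)$ all $\Delta_k$ are positive. Hence the points $x_0,x_1,\dots$ are distinct, and so are the ordered pairs $(x_{n-1},x_n)$, $n\ge0$.

*The divided difference.* Let $x,y\in\mathbb X$, and let $\zeta\in\ell^1$ be the $p^1$-component of $x-y$. If $\zeta=0$, put $E_{x,y}=0$. Otherwise choose a functional $\psi$ on $\ell^1$ with $\psi(\zeta)=1$ and $\|\psi\|=1/\|\zeta\|$, and put
$$E_{x,y}(p,f)=-\psi(p^1)\,\big(H(x)-H(y)\big).$$
Then $(A+E_{x,y})(x-y)=F(x)-F(y)$. Lemma 3.1, $(B_1)$ and (3.2) give $\|A^{-j}E_{x,y}\|\le w_j(\|x\|,\|y\|)$. We may and do choose $x_{-1}$ in $Z\times\{0\}$.

By (3.6) there are functionals $\psi_n$ on $Z$ with $\|\psi_n\|\le1$ and $\psi_n(f_n)=\rho_n$. Put
$$K_n(p,f)=\operatorname{sgn}(\alpha_n)\,\psi_n(f)\,\Big(0,\ \big(w_1(t_{n-1},t_n)e_n/a,\ w_0(t_{n-1},t_n)e_n\big)\Big).$$
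Define $[x,y;F]=A+E_{x,y}+K_n$ if $(x,y)=(x_{n-1},x_n)$, and $[x,y;F]=A+E_{x,y}$ for all other pairs.

Since $K_n(x_n-x_{n-1})=0$, this is a divided difference. The operator $E_{x,y}$ depends only on $p$, the operator $K_n$ depends only on $f$, and $\mathbb X$ carries the sum norm. Therefore
$$\|A^{-j}(E_{x,y}+K_n)\|=\max\{\|A^{-j}E_{x,y}\|,\|A^{-j}K_n\|\},$$
and $(A_2)$ follows from (3.2) and (3.6). Moreover,
$$\alpha_n([x_{n-1},x_n;F]-A)F(x_n)=\big(0,\ (m_{1,n}\rho_ne_n/a,\ m_{0,n}\rho_ne_n)\big).$$
Comparing (3.3) with (2.3), we see that $\{x_n\}$ is the sequence generated by (1.2).

*Conclusion.* Part (a) follows from (3.6) and the last assertion of Theorem 2.2.

If $\{x_n\}$ converges, then $u_n\le\|x_n\|$ is bounded and $d_n\le\|x_{n+1}-x_n\|\to0$. Thus $(A_3)$ holds. Conversely, under $(A_3)$ Theorem 2.2 gives $x_n\to x^*$. By (3.4), the $p^1$-component of $x^*$ is $\sum_k\Delta_ke_k$. Hence $\|x_n-x^*\|\ge d_n+\tau-u_n$, which proves (b).

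Finally, suppose that $v_j(t)=b+Kt$. Omit the moduli in the definition of $S_k$. This leaves $\Phi_j$ unchanged on the nonnegative cone and turns it into
$$\Phi_j(\xi)=\eta_je_0+b\,V\xi+\tfrac K2B(\xi,\xi),$$
where $Ve_k=e_{k+1}$ and $B(e_i,e_k)=e_{\max\{i,k\}+1}$. The symmetric bilinear map $B$ has norm one, and $B(\xi,\xi)-B(\xi',\xi')=B(\xi+\xi',\xi-\xi')$. So Lemma 3.1 remains valid and $\Phi_j'$ is $K$-Lipschitz. The rest of the proof is unchanged, and for the data (2.2) the derivative $F'$ is $L_0$-Lipschitz. ∎

**Remark 3.3** If $a_0=a_1=0$, the polynomial problem has $A=F'(x_0)$ and satisfies (1.3) with $L=L_0$. So in this case the criterion is optimal within the class considered in [1], and a Lipschitz condition on $F'$ with constant $L\ge L_0$ cannot improve it. If $a_0>0$, optimality refers to the class $(A_0)$–$(A_2)$, in which the divided difference is compared with $A$ rather than with $F'(x_0)$.

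## 4 The case $A=F'(x_0)$

In this section a *problem* consists of a differentiable $F$ on a convex set and a divided difference that satisfy (1.3) with
$$A=F'(x_0),\qquad a_0=a_1=0,\qquad L_1=L_0/2>0,\qquad x_{-1}=x_0,\qquad \|F(x_0)\|\le\eta,$$
where $\eta>0$. Condition $(A_4)$ is understood in all convergence statements. For the integral divided difference

$$[x,y;F]=\int_0^1F'(y+\theta(x-y))\,d\theta,\tag{4.1}$$

the last inequality in (1.3) follows from the preceding one.

Put $h=a^2L_0\eta$ and $\beta_n=\gamma_n/a$, and multiply $u_n$ and $t_n$ by $aL_0$. This amounts to taking $a=L_0=1$ and $\eta=h$, and (2.9) becomes

$$\begin{gathered}u_{n+1}=h+\tfrac12u_n^2,\qquad \Delta_{n+1}=\tfrac12(u_n+u_{n+1})\Delta_n,\qquad d_0=d_1=0,\\ d_{n+1}=\delta_n+m_n(d_n+\Delta_n+\delta_n),\qquad\delta_n=(u_n+\tfrac12d_n)d_n,\qquad m_n=\tfrac12\beta_n(t_{n-1}+t_n).\end{gathered}\tag{4.2}$$

The sequence $\{u_n\}$ is bounded exactly when $h\le1/2$, and then $\tau=1-\sqrt{1-2h}$.

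For a constant bound $\beta_n=\beta=\alpha/a>0$, define
$$h^*(\beta)=\sup\{h>0:\ \{t_n\}\text{ is bounded}\},\qquad \bar\tau=\frac2{1+\beta+\sqrt{1+6\beta+\beta^2}} .$$
The number $\bar\tau$ is the root in $(0,1)$ of $(1+t)(1+\beta t)=2$.

**Theorem 4.1** *Let $\alpha>0$ and $\beta=\alpha/a$.*

*(a) Method (1.2) converges for every problem and every sequence with $|\alpha_n|\le\alpha$ if and only if $h<h^*(\beta)$.*

*(b) The threshold satisfies*
$$\frac{\bar\tau}{1+\bar\tau}\le h^*(\beta)\le\bar\tau-\frac{\bar\tau^2}2\le\frac98\cdot\frac{\bar\tau}{1+\bar\tau}.$$
*If $h<\bar\tau/(1+\bar\tau)$, the radius in $(A_4)$ is at most $\bar\tau/(aL_0)$.*

*(c) If $\beta<1/4$, then*
$$\frac{2\beta}{1+3\beta}\le\sqrt{1-2h^*(\beta)}\le\frac{2\beta}{1-2\beta}.$$
*In particular, $h^*(\beta)=\frac12-2\beta^2+O(\beta^3)$ as $\beta\to0$.*

**Proof.** (a) By Theorems 2.2 and 3.2 and Remark 3.3, we must show that $(A_3)$ is equivalent to $h<h^*$. For $\lambda>1$, induction in (4.2) gives
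$$u_n(\lambda h)\ge\lambda u_n(h),\quad t_n(\lambda h)\ge\lambda t_n(h),\quad\Delta_n(\lambda h)\ge\lambda^{n+1}\Delta_n(h),\quad d_n(\lambda h)\ge\lambda^nd_n(h).$$
Indeed, if these hold up to the index $n$, then $\delta_n$ gains a factor of at least $\lambda^{n+1}$, $m_n$ a factor of at least $\lambda$, and $d_n+\Delta_n+\delta_n$ a factor of at least $\lambda^n$.

If $h<h^*$, then $\{t_n(\lambda h)\}$ is bounded for some $\lambda>1$. Hence $\{u_n(h)\}$ is bounded and $d_n(h)=O(\lambda^{-n})$, which gives $(A_3)$.

Conversely, suppose that $(A_3)$ holds. Proposition 2.6(b) gives $\tau<\bar\tau$, so

$$h<\bar\tau-\tfrac12\bar\tau^2<\tfrac12.\tag{4.3}$$

It also gives $N$ and $R$ for which (2.10) is strict. The quantities in (2.10) depend continuously on $h<1/2$. Thus $(A_3)$ holds for slightly larger values of $h$, and so $h<h^*$.

(b) The upper bound for $h^*$ follows from (4.3). The ratio of the upper bound to the lower bound is $1+\bar\tau(1-\bar\tau)/2\in[1,9/8]$.

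Let $h\le\bar\tau/(1+\bar\tau)$. Then $h\le\bar\tau-\bar\tau^2/2$, so $\tau\le\bar\tau$. Apply Proposition 2.6(a) with $N=1$ and $R=\bar\tau$. Here $k=\bar\tau$, $1+m=2/(1+\bar\tau)$, $d_1=0$ and $u_1=h$. Since $\tau=h+\tau^2/2$,
$$\tau+m(\tau-h)=h+(1+m)\frac{\tau^2}2\le\frac{\bar\tau}{1+\bar\tau}+\frac{\bar\tau^2}{1+\bar\tau}=\bar\tau .$$
Hence $t_n\le\bar\tau$ for all $n$. This proves the remaining assertions.

(c) The number $\bar s=1-\bar\tau$ satisfies $2\beta=\bar s(1+3\beta-\beta\bar s)$. By (b), $\sqrt{1-2h^*}\ge\bar s\ge2\beta/(1+3\beta)$.

For the other inequality, put $s=2\beta/(1-2\beta)<1$ and $h=(1-s^2)/2$. It suffices to show that $t_n\le1$ for this $h$. Let $y_n=1-s-u_n\ge0$. Then
$$\Delta_n=sy_n+\tfrac12y_n^2,\qquad y_{n+1}=y_n-\Delta_n .$$
We prove that $d_n\le b_n:=4\beta s+2\beta y_n$. Since $u_n+b_n\le1$, this implies $t_n\le1$.

The claim is clear for $n=0$. If it holds up to the index $n$, then $m_n\le\beta$ and $\delta_n\le(u_n+b_n/2)b_n\le b_n$. Therefore
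$$d_{n+1}\le b_n-\big(1-u_n-\tfrac12b_n-2\beta\big)b_n+\beta\Delta_n=b_n-(1-\beta)y_nb_n+\beta\Delta_n,$$
where we used $s(1-2\beta)=2\beta$. Now $y_nb_n=4\beta\Delta_n$ and $1-\beta\ge3/4$. So $d_{n+1}\le b_n-2\beta\Delta_n=b_{n+1}$. ∎

For comparison, (1.4) implies $q\ge a$ and $L_0\eta(q+\alpha)\le1-q$ in the present setting. Hence it requires

$$a<1\qquad\text{and}\qquad h\le\frac{a(1-a)}{1+\beta}\le\frac1{4(1+\beta)}.\tag{4.4}$$

On the other hand, $\sqrt{1+6\beta+\beta^2}\le1+3\beta$ gives
$$\frac{\bar\tau}{1+\bar\tau}=\frac2{3+\beta+\sqrt{1+6\beta+\beta^2}}\ge\frac1{2(1+\beta)} .$$

The problem of Theorem 3.2 is infinite dimensional and has a specially chosen divided difference. The next result shows that the threshold does not come from these features.

**Theorem 4.2** *Let $|\alpha_n|=\alpha>0$ for all $n$, and let $h>h^*(\beta)$. For every $R>0$ there is a problem on a finite-dimensional normed space $\mathbb X$, with $F\in C^\infty(\mathbb X,\mathbb X)$ and the divided difference (4.1), for which some iterate lies outside $\overline U(x_0,R)$.*

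**Proof.** Choose $L'<L_0$ with $a^2L'\eta>h^*$. Let $t_n,\rho_n$ be the unscaled sequences (2.1) for the constants $L'$ and $L'/2$. Let $\Phi=\Phi_1$ and $\xi_n$ be the corresponding polynomial and vectors from the proof of Theorem 3.2. The sequence $\{t_n\}$ is unbounded, so $t_M>R$ for some $M$.

Let $W$ be the span of $e_0,\dots,e_M$ in $\ell^1$, and truncate $\Phi$ to a map of $W$ into $W$. This does not change $\Phi(\xi_n)$ for $n\le M$. Let $\Sigma(\xi)$ be the sum of the coordinates of $\xi\in W$. Let $\psi$ be the functional on $W$ with $\psi(e_k)=(-1)^k$. By (3.5) and the equality case of (2.8),

$$\psi(\xi_n-\Phi(\xi_n))=(-1)^{n-1}a\rho_n,\qquad1\le n\le M.\tag{4.5}$$

Let $J_n$ be the segment from $\xi_{n-1}$ to $\xi_n$, for $1\le n\le M$. By (3.4), every point of $J_n$ other than $\xi_{n-1}$ has its last nonzero coordinate at the index $n-1$. Thus the relative interior of $J_n$ avoids $0$ and all the other segments.

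The function $\Sigma$ is nonnegative on $J_n$ and has mean $(t_{n-1}+t_n)/2$ there. Since $L'<L_0$, we can choose smooth functions $\chi_n:W\to[0,1]$ with two properties:

- their supports are compact and pairwise disjoint, and the support of $\chi_n$ avoids $0$ and every $J_k$ with $k\ne n$;
- the mean of $L_0\chi_n\Sigma$ over $J_n$ is $L'(t_{n-1}+t_n)/2$.

To do so, take a cutoff equal to one on a sufficiently long compact part of the relative interior of $J_n$, and multiply it by a constant in $(0,1]$. Put
$$g(\xi)=L_0\Sigma(\xi)\sum_{n=1}^M(-1)^{n-1}\operatorname{sgn}(\alpha_n)\chi_n(\xi)e_n .$$
Then $\|g(\xi)\|\le L_0\|\xi\|$. The derivative $g'$ is bounded and vanishes near $0$, so there is $\epsilon>0$ with $\epsilon\|g'(\xi)\|\le(L_0-L')\|\xi\|$ for all $\xi$.

On $\mathbb X=W\times W$, with the sum norm, define
$$F(\xi,\zeta)=\frac1a\big(\zeta,\ \xi-\Phi(\xi)\big)+\big(0,\ \epsilon\sin(\psi(\zeta)/\epsilon)\,g(\xi)\big),\qquad x_{-1}=x_0=0 .$$
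Then $A=F'(0)$ is the map $(\xi,\zeta)\mapsto(\zeta,\xi)/a$. Hence $\|A^{-1}\|=a$, and $\|F(0)\|=\eta$. The operator $F'(\xi,\zeta)-A$ has norm at most $L'\|\xi\|+\epsilon\|g'(\xi)\|$ on the first factor, and at most $\|g(\xi)\|$ on the second. Both numbers are at most $L_0\|\xi\|$, so (1.3) holds.

We show that $x_n=(\xi_n,0)$ for $0\le n\le M$. This is clear for $n=0,1$. Suppose that it holds up to an index $n$ with $1\le n<M$. Then $F(x_n)=(0,\xi_n-\Phi(\xi_n))/a$. By (4.1), $E_n(0,\zeta)=(0,\psi(\zeta)\bar g_n)$, where $\bar g_n$ is the mean of $g$ over $J_n$. Now (4.5) gives
$$\alpha_nE_nF(x_n)=\big(0,\ \tfrac12\alpha L'(t_{n-1}+t_n)\rho_ne_n\big)=\big(0,\ m_{1,n}\rho_ne_n/a\big).$$
By (2.3) and (3.3), $x_{n+1}=(\xi_{n+1},0)$. Therefore $\|x_M\|=t_M>R$. ∎

In Theorem 4.2 the Lipschitz constant of $F'$ may exceed $L_0$. We do not determine the threshold for the smaller class in which (4.1) and $L=L_0$ are imposed together.

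By Theorem 4.1, a constant positive damping bound always costs part of the Kantorovich range. We now find the critical decay of $\alpha_n$.

**Proposition 4.3** *(a) For every $\kappa\in(0,1/2)$ there is $n_0\ge1$, depending only on $\kappa$, with the following property. If $|\alpha_n|\le\kappa a/(n+n_0)$ for all $n$, then (1.2) converges for every problem with $h\le1/2$.*

*(b) If $h=1/2$ and $\liminf n|\alpha_n|>a/2$, then (1.2) fails to converge for some problem.*

**Proof.** Since $\eta$ is only an upper bound, we may take $h=1/2$ in both parts. Put $y_n=1-u_n$. Then $\Delta_n=y_n^2/2$ and $1/y_{n+1}-1/y_n=1/(2-y_n)$. Hence $ny_n\to2$.

(a) Fix $\lambda\in(0,1-2\kappa)$. Since $ny_n\to2$, we can choose $n_0$ so that
$$\beta_n:=\frac\kappa{n+n_0}\le\frac{1-\lambda}{4/y_n+1/\lambda}\qquad\text{for all }n\ge0 .$$
Suppose that $d_k\le\lambda y_k$ for $k\le n$. Then $m_n\le\beta_n$, and (4.2) gives
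$$d_{n+1}\le\lambda y_n-\lambda\big(1-\tfrac\lambda2\big)y_n^2+\beta_n\big(2\lambda y_n+\tfrac12y_n^2\big)\le\lambda y_n-\tfrac\lambda2y_n^2=\lambda y_{n+1}.$$
Thus $d_n\to0$, and Theorem 2.2 applies.

(b) Take $\beta_n=|\alpha_n|/a$. For large $n$ we have $d_n>0$ and, with some $\epsilon\in(0,1)$,
$$\frac{d_{n+1}}{d_n}\ge u_n+\beta_nu_{n-1}(1+u_n)\ge1-\frac{1-\epsilon}n .$$
Hence $nd_n\to\infty$, and $d_n\ge2y_n$ for large $n$. For those $n$,
$$d_{n+1}\ge(1-y_n+\tfrac12d_n)d_n\ge d_n .$$
So $(A_3)$ fails, and Theorem 3.2 supplies the problem. ∎

## 5 Numerical Examples

The examples use the setting of Section 4 and the divided difference (4.1).

**Example 1** The table compares the limit (4.4) of the earlier criterion with the best bounds for $h^*$ given by Theorem 4.1. Lower bounds are rounded down and upper bounds are rounded up.

| $\beta$ | (1.4) requires $h\le$ | lower bound for $h^*$ | upper bound for $h^*$ |
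|---|---|---|---|
| 0.01 | 0.24753 | 0.49979 | 0.49982 |
| 0.1 | 0.22728 | 0.46875 | 0.48788 |
| 1 | 0.12500 | 0.29289 | 0.32843 |
| 10 | 0.02273 | 0.07785 | 0.08087 |

**Example 2** Consider $F(x)=x^3-0.49$ on $(0,1)$ with $x_0=0.85$, as in [1, Example 1], and let $x_{-1}=x_0$. Here $a=1/2.1675$, $\eta=0.124125$, $L=6$ and $L_0=2L_1=5.55$, so $h=0.1466\ldots$

With these constants, (1.4) implies $q\ge a$ and
$$3q\eta+L_0\eta\,\frac{q+\alpha}{1-q}\le1 .$$
This forces $\alpha<0.19$. For $\alpha=1.8$ we have $\beta=3.9015$, $\bar\tau=0.1786\ldots$ and $\bar\tau/(1+\bar\tau)>0.151>h$. By Theorem 4.1, the method converges for every sequence with $|\alpha_n|\le1.8$, and the iterates stay in $\overline U(0.85,0.07)$.

**Example 3** Let $\mathbb X=C[0,1]$, $\mu>0$, and
$$F(x)(s)=x(s)-1-\mu\int_0^1(\min\{s,t\}-st)\,x(t)^2\,dt .$$
Take $x_{-1}=x_0=0$ and $A=F'(0)=I$. Then $a=\eta=1$ and $L_0=\mu/4$, so $h=\mu/4$. Let $|\alpha_n|\le0.1$.

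Since $a=1$, criterion (1.4) does not apply. One may multiply $F$ and $A$ by a positive constant and divide $\alpha_n$ by it, which changes neither the iterates nor $h$ and $\beta$. Even then, (4.4) requires $\mu<0.91$. Theorem 4.1(c) gives convergence for every $\mu<1.875$. For damping parameters that decay as in Proposition 4.3(a), convergence holds for every $\mu\le2$.
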